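# Passive Search for Sparse Signals with Convex Region Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A region sensor reports a noisy aggregate of the signals inside its footprint. Ma, Garnett, and Schneider (2016) showed that on a line of $n$ sites, passive region sensing needs $\Omega(n)$ measurements to find $k$ signals, however large their strength $\mu$. They left higher dimensions and frequentist guarantees open. We determine the minimax passive sample complexity, up to logarithmic factors, in every fixed dimension $d\ge2$. In the plane it is $n$ for axis-parallel rectangles (when $k\ge 2$), $\min\{n,\,nk^{1/4}/\mu\}+\sqrt{nk}$ for fat convex regions, and $n/\mu^2+\sqrt{nk}$ for arbitrary convex regions. Disks alone, or rotated squares alone, attain the second rate, and thin rotated rectangles attain the third, with polynomial-time decoding. With one more logarithmic factor, a single deterministic design works for all supports. We also find the rate for fat regions under the uniform prior, which is $n/\mu+\sqrt n+k$ in the plane.

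## 1 Introduction

*Passive search* is the problem of locating targets with measurements that are all chosen before any outcome is seen. An aerial survey flown on a fixed plan is an example. Its cost is the baseline against which an active method should be judged.

In the *region sensing* model of Ma, Garnett, and Schneider (2016), a measurement aggregates a contiguous region, and larger regions give weaker readings. Active search needs $\tilde O(n/\mu^2+k)$ such measurements (Malloy and Nowak 2014). Ma et al. proved that passive search on a line needs $\Omega(n)$, by counting the cells cut out by $T$ intervals. Physical searches, however, take place in two or three dimensions. There, $T$ regions can cut out order $T^d$ cells, and footprints can be round, tilted, or thin. How much of the separation survives?

We answer this for all $\mu\ge1$ and all $k\le n/4^d$. The answer depends polynomially on the shape of the footprint. For instance, take the plane with $k=\mu^2=\sqrt n$ and ignore logarithms. Active search needs $n^{1/2}$ measurements. The best passive design needs $n^{3/4}$ with arbitrary convex regions, $n^{7/8}$ with disks or rotated squares, and $n$ with axis-parallel rectangles.

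The lower bounds come from packing the signals into one block at an unknown place. A convex boundary passes close to only about $\sqrt k$ of them, so their fine positions move the count by about $k^{1/4}$. The harder part is to show that no other arrangement is substantially worse. For this we construct a design and decoder, *Median Backprojection* (MBP), which estimates every site from several transversal directions. One direction may suffer heavy interference from other signals, but few sites can suffer it from most directions at once.

### 1.1 Related Work

The closest result is Theorem 1 of Ma et al. (2016), the one-dimensional bound above. Without shape constraints, Arias-Castro, Candès, and Davenport (2013) showed that $\Omega(n/\mu^2)$ measurements are needed even adaptively, and that passive designs nearly match this. Davenport et al. (2016) studied how restricting the sensing vectors changes the value of adaptivity. If regions of a planar grid need only be connected, noiseless passive recovery costs a constant factor more than unconstrained recovery (Wang et al. 2012). Our lower bounds show that convexity is much more restrictive.

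Berendsohn and Kozma (2020) studied passive Boolean tests by axis-parallel boxes, with constant $k$, no noise, and freely placed items. In tomography, Petra and Schnörr (2012) analyzed random supports, and Alberti et al. (2023) recovered $k$-sparse wavelet expansions from $\tilde O(k)$ complete projections. A recent preprint (arXiv:2612.15212) shows that $k$ lattice points are determined by their X-rays in any $(3+o(1))\sqrt k$ directions. On a planar grid, with the shortest lattice directions, this uses order $\sqrt n\,k^{3/4}$ exact line sums. We need only $\tilde O(\sqrt{nk})$ convex regions, show that this is optimal, and obtain the dependence on noise.

Several of our ingredients are borrowed. The parity configuration for boxes is a switching component (Ryser 1957), and the observation that only a corner detects such a gadget is also used by Driemel et al. (2025). Our other lower bounds follow Assouad's hypercube method. The exponents $k^{1/4}$ and $k^{1-1/d}$ are familiar from geometric discrepancy (Beck 1987; Alexander 1990) and crossing numbers (Chazelle and Welzl 1989). MBP combines filtered backprojection with median estimates (Charikar, Chen, and Farach-Colton 2002) and repeated halving of the residual (Gilbert et al. 2012). Its transversality step is an elementary analogue, for slabs, of the multilinear Kakeya inequality (Bennett, Carbery, and Tao 2006).

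## 2 Problem Formulation

Fix $d\ge2$. Let $\mathcal X=[m]^d$, $n=m^d$, $1\le k\le n/4^d$, and $\mu\ge1$. An unknown set $S\subset\mathcal X$ of $k$ sites carries signals of strength $\mu$. A *region* is a nonempty finite set $A=K\cap\mathbb Z^d$ with $K$ convex. Measuring it with a unit-norm sensing vector returns

$$y=\frac{\mu\,|A\cap S|}{\sqrt{|A|}}+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1),\tag{1}$$

with independent noise across measurements. Regions may overhang $\mathcal X$. This only strengthens our lower bounds, and our designs work equally well when clipped to $\mathcal X$.

Let $L(A)$ be one plus the $\ell_\infty$ diameter of $A$. We call $A$ *fat* if $|A|\ge\kappa L(A)^d$. Here $\kappa>0$ is any constant small enough that all balls and all cubes, in any orientation, give fat regions. A *plate* is a box in any orientation with one side of length at most $1$.

A passive design is a possibly random list of $T$ regions, chosen independently of $S$ and the noise. The *risk* of an estimate $\hat S$ of size $k$ is $\mathbb E|S\Delta\hat S|/(2k)$, the expected fraction of signals missed. The minimax sample complexity is the least $T$ that gives risk at most $1/8$ for every $S$. Constants $c,C,C_0,\dots$ and those in $O(\cdot)$ depend only on $d$ and $\kappa$.

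## 3 Proposed Methods

**The design subroutine.** A *probe* combines at most $d+2$ nearly coincident regions of diameter $O(R)$ with alternating signs. The interiors cancel and leave a thin oscillating layer. Probes are indexed by $\omega$ in a finite measure space $(\Omega,\nu)$. Probe $\omega$ gives site $j$ an integer weight $\Phi_j(\omega)$, and we write $\Phi v=\sum_jv_j\Phi_j$.

Multiplying (1) by $\sqrt{|A|}/\mu$ and combining the results gives a reading

$$Y=\Phi\mathbf 1_S(\omega)+\text{centered Gaussian noise of variance at most }\sigma^2=CR^\alpha/\mu^2.\tag{2}$$

Here $\alpha=d$ for balls and cubes, and $\alpha=d-1$ for plates.

**The inference subroutine.** We fix $2d-1$ narrow *sectors* of directions. The filter $\psi^i_j(\omega)$ selects the probes whose layer passes through site $j$ with normal in sector $i$. Each sector gives its own estimate of the residual at $j$, and MBP takes their median. Section B.1 defines $\Omega,\nu,\Phi_j,\psi_j^i$ explicitly.

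> **Algorithm 1** Median Backprojection (MBP)
>
> **Require:** a shape (ball, cube, or plate), $n,k,\mu$
>
> Set $b=0$. For $r=0,\dots,\lfloor\log_22k\rfloor$:
>
> 1. Set $w_r=2k\,2^{-r}$, $\rho=2C_0w_r^{1-1/d}$, $R=\min\{m,(\mu^2\rho)^{1/\alpha}\}$, and $N=\lceil C_1\rho n/R^{d-1}\rceil$.
> 2. Take $\lceil C_2\log n\rceil$ fresh batches. Each has $N$ independent probes $\omega_t\sim\nu/\nu(\Omega)$ at scale $R$, with readings $Y_t$.
> 3. For each batch, site $j$, and sector $i$, compute $z^i_j=\frac{\nu(\Omega)}N\sum_t\psi^i_j(\omega_t)\big(Y_t-\Phi b(\omega_t)\big)$.
> 4. Let $z_j$ be the median over sectors of the median over batches of $z_j^i$.
> 5. Replace each $b_j$ by the element of $\{-1,0,1\}$ nearest to $b_j+z_j$.
>
> **Return** the support of $b$, or an arbitrary $k$-set if its size is not $k$.

The probes never depend on the readings, so all of them can be drawn in advance.

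## 4 Theoretical Analysis

Define

$$\begin{aligned}
T_{\rm conv}&=n/\mu^2+n^{1/d}k^{1-1/d},\\
T_{\rm fat}&=n\min\big\{1,(k^{1/d}/\mu^2)^{1-1/d}\big\}+n^{1/d}k^{1-1/d},\\
T_{\rm unif}&=n/\mu^{2-2/d}+n^{1/d}+k.
\end{aligned}$$

Table 1: Passive sample complexity, tight up to logarithmic factors.

| Allowed regions | Risk | Rate | In the plane | Attained by |
|---|---|---|---|---|
| axis-parallel boxes, $k\ge2^{d-1}$ | minimax | $n$ | $n$ | points |
| fat convex | minimax | $T_{\rm fat}$ | $\min\{n,nk^{1/4}/\mu\}+\sqrt{nk}$ | balls, or rotated cubes |
| all convex | minimax | $T_{\rm conv}$ | $n/\mu^2+\sqrt{nk}$ | plates |
| fat convex | uniform prior | $T_{\rm unif}$ | $n/\mu+\sqrt n+k$ | balls, or rotated cubes |

### 4.1 Baseline Results

**Theorem 1** (Limits of passive designs). *Suppose a passive design with $T$ measurements has risk at most $1/8$ for every $S$.*

*(a) If its regions are axis-parallel boxes and $k\ge2^{d-1}$, then $T\ge cn$.*

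*(b) For arbitrary convex regions, $T\ge c\,T_{\rm conv}/\log 2k$.*

*(c) If its regions are fat, then $T\ge c\,T_{\rm fat}/\log2k$.*

Measuring every site $O(\log n)$ times recovers $S$ with probability $1-1/n$, which matches (a).

The active baseline is CASS (Malloy and Nowak 2014, Theorem 1). For $n$ and $k$ powers of two, it recovers $S$ with probability $1-\epsilon$ from $2k\log_2(n/k)$ dyadic intervals of total energy $20(n/\mu^2)\log(8k/\epsilon)$. This amounts to $\tilde O(n/\mu^2+k)$ measurements of the form (1). If we order the sites by interleaving their coordinate bits, the intervals become axis-parallel boxes of aspect ratio at most $2$. So this baseline is available in every row of Table 1.

### 4.2 Main Result

**Theorem 2** (Sample complexity of MBP). *There are random passive designs that recover any fixed $S$ exactly with probability at least $1-1/n$, using*

- *$O(T_{\rm fat}\log n)$ balls, or*
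- *$O(T_{\rm fat}\log n)$ rotated cubes, or*
- *$O(T_{\rm conv}\log n\log 2k)$ plates.*

*Decoding takes polynomially many arithmetic operations and evaluations of fixed cutoff functions.*

**Theorem 3** (One design for all supports). *In each case of Theorem 2, there is a deterministic design with $O(\log n)$ times as many regions such that, for every $S$, weighted least squares over $k$-sets returns $S$ with probability at least $1-1/n$.*

Take $\mu^2\ge n$ in Theorem 3. It follows that the counts in $O(n^{1/d}k^{1-1/d}\log^2n)$ fixed balls determine every $k$-subset of the grid. By Theorem 1(b), no family of convex sets does better by more than logarithmic factors.

**Theorem 4** (Uniform prior). *Let $S$ be a uniformly random $k$-set. A passive design with fat regions and Bayes risk at most $1/8$ has $T\ge c\,T_{\rm unif}/\log2k$. Conversely, $O(T_{\rm unif}\log^3n)$ balls, or as many rotated cubes, recover $S$ with probability at least $1-1/n$.*

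These results say when adaptivity matters, up to logarithms. With plates, passive search matches the active baseline whenever $\mu^2\le(n/k)^{1-1/d}$. With fat footprints and $\mu^2\le n/k$, passive search loses a factor of at least $\mu^{2/d}$, even under the uniform prior.

### 4.3 Proof Sketch

Suppose the residual $v=\mathbf 1_S-b$ has $w$ nonzero entries. The probe weights of different sites are almost orthogonal, so $\int(\Phi v)^2d\nu=O(w)$ and each $z^i_j$ is almost unbiased. Apart from noise, the variance of $z_j^i$ is $O(V^i_j/\rho)$, where

$$V^i_j=\int(\psi^i_j)^2(\Phi v)^2\,d\nu.\tag{3}$$

We do not bound the individual $V_j^i$. Layers from $d$ different sectors share at most one site, and this gives

$$\sum_jV_j^{i_1}\cdots V_j^{i_d}=O(w^d).$$

So only $O((w/\rho)^d)$ sites have a majority of unreliable sectors. Taking $\rho$ of order $w^{1-1/d}$ halves the number of errors.

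For Theorem 3, we apply Fano's inequality to MBP itself. Since MBP recovers every signed sparse vector, few such vectors can be nearly invisible to its probes. That count is small enough for a union bound. Complete proofs are in the appendix.

## 5 Discussions

For worst-case supports, the one-dimensional $\Omega(n)$ barrier persists in higher dimensions when regions are axis-parallel. Rotating or rounding the footprint lowers the barrier, by the amounts in Table 1.

We have not closed the logarithmic gaps, and the decoder of Theorem 3 is not efficient. The analysis assumes equal, known signal strengths and sharp footprint boundaries. Blurred boundaries would weaken the thin layers on which MBP relies and may change the rates.

## References

Alberti, G. S.; Felisi, A.; Santacesaria, M.; and Trapasso, S. I. 2023. Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform. arXiv:2302.03577.

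Alexander, R. 1990. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10.

*A quadratic lower bound for lattice sets not determined by their X-rays.* 2026. arXiv:2612.15212.

Arias-Castro, E.; Candès, E. J.; and Davenport, M. A. 2013. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory* 59.

Beck, J. 1987. Irregularities of distribution I. *Acta Math.* 159.

Bennett, J.; Carbery, A.; and Tao, T. 2006. On the multilinear restriction and Kakeya conjectures. *Acta Math.* 196.

Berendsohn, B. A., and Kozma, L. 2020. Geometric group testing. arXiv:2004.14632.

Charikar, M.; Chen, K.; and Farach-Colton, M. 2002. Finding frequent items in data streams. *ICALP*.

Chazelle, B., and Welzl, E. 1989. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4.

Davenport, M. A.; Massimino, A. K.; Needell, D.; and Woolf, T. 2016. Constrained adaptive sensing. arXiv:1506.05889.

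Driemel, A.; Monemizadeh, M.; Oh, E.; Staals, F.; and Woodruff, D. P. 2025. Range counting oracles for geometric problems. arXiv:2504.15292.

Gilbert, A. C.; Li, Y.; Porat, E.; and Strauss, M. J. 2012. Approximate sparse recovery: optimizing time and measurements. *SIAM J. Comput.* 41.

Ma, Y.; Garnett, R.; and Schneider, J. 2016. Active search for sparse signals with region sensing. arXiv:1612.00583.

Malloy, M. L., and Nowak, R. D. 2014. Near-optimal adaptive compressed sensing. arXiv:1306.6239.

Petra, S., and Schnörr, C. 2012. Average case recovery analysis of tomographic compressive sensing. arXiv:1208.5894.

Ryser, H. J. 1957. Combinatorial properties of matrices of zeros and ones. *Canad. J. Math.* 9.

Wang, M.; Xu, W.; Mallada, E.; and Tang, A. 2012. Sparse recovery with graph constraints. arXiv:1207.2829.

# Appendix

## A Theoretical Limits for Passive Sensing

Each lower bound places a prior on $S$. By averaging, we may assume that the design is deterministic and has Bayes risk at most $1/8$. Logarithms are natural.

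### A.1 Axis-Parallel Boxes

*Proof of Theorem 1(a).* Split each coordinate into consecutive pairs. This gives $G=\lfloor m/2\rfloor^d\ge n/4^d\ge k$ disjoint cells of side $2$. Each cell has an even and an odd class of $2^{d-1}$ sites, according to the parity of the coordinate sum.

Let $g=\lfloor k/2^{d-1}\rfloor$, so that $g2^{d-1}>k/2$ and $g\le G-1$. Put $k-g2^{d-1}$ fixed signals in one reserved cell. Choose $g$ of the other cells uniformly, and fill an independent uniform parity class in each.

For a box $\prod_l I_l$ and a cell $\prod_l P_l$, the even count minus the odd count is $\prod_l\sum_{x\in I_l\cap P_l}(-1)^x$. This vanishes unless each $I_l$ contains exactly one element of $P_l$. So a box distinguishes the two classes in at most $2^d$ cells.

If $T\le(G-1)/2^{d+1}$, then on average at least $g/2$ chosen cells are distinguished by no box. The parity in such a cell is independent of the data, so the cell contributes $2^{d-1}$ to $|S\Delta\hat S|$ in expectation. Hence $\mathbb E|S\Delta\hat S|>k/4$, and the risk exceeds $1/8$. $\square$

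### A.2 Information from a Boundary

A *domino* is a pair of sites $\{j,j+e_1\}$. A region *cuts* a domino if it contains exactly one of its sites. By convexity, a region cuts at most two dominoes on each line parallel to $e_1$.

**Lemma A.1.** *Suppose that, given side information $Z$, the set $S$ is known except on $N_Z$ disjoint dominoes, each containing one signal at an independent uniform end. Assume $\mathbb EN_Z\ge3k/4$. Let $\gamma_Z(A)$ be the number of these dominoes cut by $A$, and put*

$$\iota(A,\gamma)=\min\Big\{\tfrac12\log\Big(1+\frac{\mu^2\gamma}{4|A|}\Big),\ \log(1+\gamma)\Big\}.$$

*If the design $A_1,\dots,A_T$ has Bayes risk at most $1/8$, then $\sum_t\mathbb E\,\iota(A_t,\gamma_Z(A_t))\ge k/6$.*

*Proof.* Let $\xi$ be the vector of occupied ends. Guess each end from $\hat S$, tossing a coin if $\hat S$ contains both ends or neither. The expected number of wrong guesses is at most $\frac12\mathbb E|S\Delta\hat S|\le k/8\le\mathbb EN_Z/6$. Fano's inequality for each bit and concavity of the binary entropy $h$ give

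$$I(\xi;y_1,\dots,y_T\mid Z)\ge\big(\log2-h(1/6)\big)\,\mathbb EN_Z\ge k/6.$$

The observations are independent given $(\xi,Z)$, so the left side is at most $\sum_tI(\xi;y_t\mid Z)$. Given $Z$, the count $|A_t\cap S|$ is a constant plus a $\mathrm{Binomial}(\gamma,1/2)$ variable, where $\gamma=\gamma_Z(A_t)$. It has variance $\gamma/4$ and takes $\gamma+1$ values. The Gaussian channel bound and the entropy bound give the two terms of $\iota$. $\square$

*Proof of Theorem 1(b) and (c).* Let $s=\lceil k^{1/d}\rceil\le2k^{1/d}\le m/2$. The grid contains $B=\lfloor m/2s\rfloor^d\ge n/(8^dk)$ disjoint blocks of side $2s$. Fix $k$ disjoint dominoes in each block. Choose a block $Z$ uniformly, and occupy a random end of each of its dominoes. Lemma A.1 gives

$$T\ge\frac{cn}{\max_tJ(A_t)},\qquad J(A)=\sum_{\text{blocks }z}\iota(A,\gamma_z(A)).\tag{A.1}$$

We use three facts:

1. $\sum_z\gamma_z(A)\le|A|$, since the dominoes are disjoint.
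2. $\gamma_z(A)\le\min\{k,\,2(2s)^{d-1}\}$, by convexity.
3. At most $C(1+\ell/s)^{d-1}$ blocks have $\gamma_z(A)>0$, where $\ell=\min\{L(A),m\}$.

For the third, let $K$ be the convex hull of $A\cap\mathcal X$. A block with a cut domino, viewed as a solid cube, meets $\partial K$. It therefore lies within distance $t=2s\sqrt d$ of $\partial K$. Surface area is monotone on convex sets, so this neighborhood has volume at most $Ct(\ell+t)^{d-1}$. Dividing by $(2s)^d$ gives the fact.

Fact 1 gives $J(A)\le\mu^2/8$. Facts 2 and 3 give $J(A)\le C(m/s)^{d-1}\log2k$. Inserting these in (A.1) proves (b).

Now let $A$ be fat, with $L=L(A)$. If $L<s$, then $J(A)\le C\log2k$. If $L\ge s$, we use $\log(1+x)\le Cx^{1-1/d}$ to obtain

$$J(A)\le C\Big(\frac Ls\Big)^{d-1}\Big(\frac{\mu^2s^{d-1}}{L^d}\Big)^{1-1/d}=C\Big(\frac{\mu^2}s\Big)^{1-1/d}.$$

Hence $T\ge cn\min\{1/\log2k,\ (s/\mu^2)^{1-1/d}\}$. Together with (b), this proves (c). $\square$

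*Proof of the lower bound in Theorem 4.* Fix $\lfloor m/2\rfloor m^{d-1}\ge2n/5$ disjoint dominoes. Let $Z$ reveal the number of signals in each of them and the state of all remaining sites. The singly occupied dominoes then have independent uniform ends.

Each domino is singly occupied with probability $\frac{2k(n-k)}{n(n-1)}$, which lies in $[\frac{15k}{8n},\frac{2k}n]$. Thus $\mathbb EN_Z\ge3k/4$ and $\mathbb E\gamma_Z(A)\le(4k/n)\min\{L(A),m\}^{d-1}$. Since $\iota(A,\gamma)\le\gamma\min\{1,\mu^2/|A|\}$, a fat region satisfies

$$\mathbb E\,\iota(A,\gamma_Z(A))\le C\,\frac kn\min\{m^{d-1},\ \mu^{2-2/d}\}.$$

Also $\iota\le\log2k$. Lemma A.1 now gives the three terms of the bound. $\square$

## B Theoretical Properties of Median Backprojection

### B.1 Construction of the Probes

**Proposition B.1.** *For each of the three shapes and each $R\in[1,m]$, there are a measure space $(\Omega,\nu)$, integer-valued functions $\Phi_j$, and real functions $\psi^i_j$ ($j\in\mathcal X$, $1\le i\le2d-1$), all bounded by $C$, with the following properties.*

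**(P1)** *$\nu(\Omega)\le Cn/R^{d-1}$. For each $\omega$, the map $j\mapsto\Phi_j(\omega)$ is nonzero on at most $CR^{d-1}$ sites. It is a combination, with bounded coefficients, of the indicators of at most $d+2$ regions of the given shape, each of size at most $CR^\alpha$.*

**(P2)** *$\int(\psi_j^i)^2d\nu\le C$, and $\int(\Phi v)^2d\nu\le C\|v\|_2^2$ for all $v\in\mathbb R^{\mathcal X}$.*

**(P3)** *$\big|\int\psi^i_j\,\Phi v\,d\nu-v_j\big|\le\|v\|_\infty/10$ for all $v,i,j$.*

**(P4)** *For distinct $i_1,\dots,i_d$ and any $\omega_1,\dots,\omega_d$, at most one site $j$ has $\prod_l\psi_j^{i_l}(\omega_l)\ne0$.*

Property (P1) justifies (2). Sets that contain no lattice point need not be measured.

*Proof.* **Part 1: common ingredients.** Define the profile

$$\phi=\sum_{l=0}^d(-1)^l\binom dl\mathbf 1_{(l,l+1]}.$$

A $d$-th finite difference annihilates polynomials of degree below $d$, so $\phi$ is orthogonal to them. Taylor's theorem therefore gives

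$$\Big|\int q(z)\,\phi(a+z/\epsilon)\,dz\Big|\le C\epsilon^{d+1}\sup|q^{(d)}|,\tag{B.1}$$

where the supremum is over the interval on which $0\le a+z/\epsilon\le d+1$.

Choose unit vectors $\theta_1,\dots,\theta_{2d-1}$, any $d$ of which are linearly independent. By compactness there is $\eta\in(0,1/10)$ such that, for distinct $i_1,\dots,i_d$ and any $u^{(l)}$ in the balls $B(\theta_{i_l},\eta)$,

$$\max_l|u^{(l)}\cdot x|\ge\eta|x|\qquad\text{for all }x\in\mathbb R^d.\tag{B.2}$$

Let $W_i\ge0$ be smooth, supported in $B(\theta_i,\eta)$, and positive at $\theta_i$. Let $\chi\ge0$ be smooth, supported in $(0,3)$, and equal to $1$ on $[1/4,2]$. Write $P=[-2dR,m+2dR]^d$.

The layer width is a constant $\delta<\eta/(d+1)$, fixed in Part 4. Call a matrix indexed by sites *decaying* if its diagonal is bounded by $C$ and its $(j,j+x)$ entry is at most $C(\delta/|x|)^{d+1}$ in absolute value for $x\ne0$. Here $C$ must not depend on $\delta$ or $R$. Since $\sum_{x\in\mathbb Z^d\setminus0}|x|^{-d-1}<\infty$, the off-diagonal absolute row sums of such a matrix are $O(\delta^{d+1})$. If it is symmetric, its operator norm is $O(1)$.

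**Part 2: balls.** Take $\omega=(p,\tau)\in P\times[1/4,1]$ with $d\nu=dp\,d\tau/(\delta R^{d-1})$. For a site $j$, put

$$u=\frac{j-p}R,\qquad a=\frac R\delta\Big(\frac{|u|^2}2-\tau\Big),\qquad\Phi_j=\phi(a),\qquad\psi^i_j=W_i(u)\phi(a).$$

Scale $W_i$ so that $\int W_i\cdot\int\phi^2=1$.

The sets $\{a\le l\}$, $0\le l\le d+1$, are concentric balls with squared radii $2\tau R^2+2R\delta l$. Their radii are at most $2R$ and differ by less than $1$. This gives (P1).

For fixed $j$, change variables to $(u,a)$. Then $d\nu=du\,da$. Wherever $W_i(u)\phi(a)\ne0$, we have $p\in P$ and $\tau=|u|^2/2-\delta a/R\in[1/4,1]$. So integrals against $\psi^i_j$ are not truncated by the boundary of $\Omega$. In particular, $\int\psi^i_j\Phi_j\,d\nu=1$ and $\int(\psi_j^i)^2d\nu\le C$.

The site $j+x$ has coordinate

$$a+\frac{|x|^2}{2R\delta}+\frac{u\cdot x}\delta.\tag{B.3}$$

Therefore

$$\int\psi^i_j\Phi_{j+x}\,d\nu=\int\phi(a)\int W_i(u)\,\phi\Big(a+\frac{|x|^2}{2R\delta}+\frac{u\cdot x}\delta\Big)\,du\,da.$$

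The marginal of $W_i$ along $x/|x|$ has uniformly bounded derivatives of order $d$. Applying (B.1) with $\epsilon=\delta/|x|$ shows that this matrix is decaying.

To bound $\int(\Phi v)^2d\nu$, extend the integral to all $(p,\tau)$ and insert the weight $\chi(\tau)$. This can only increase it. The resulting Gram matrix is given by the last display with $W_i(u)$ replaced by $\chi(|u|^2/2-\delta a/R)$. For $0\le a\le d+1$, this function of $u$ is supported in $|u|\le3$ and has bounded derivatives. So the Gram matrix is decaying, which proves (P2).

**Part 3: plates and cubes.** Take $\omega=(U,p,\tau)\in O(d)\times P\times[1,2]$ with $d\nu=dU\,dp\,d\tau/(\delta R^{d-1})$. Here $dU$ is Haar probability measure and $U$ has columns $u_1,\dots,u_d$. For a site $j$, write $U^\top(j-p)=(\delta a,R\zeta)$ with $\zeta\in\mathbb R^{d-1}$. Then $d\nu=dU\,da\,d\zeta\,d\tau$. Define a front face and a back face by

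$$F_j=\phi(a)\,\mathbf 1\{\zeta\in(0,\tau]^{d-1}\},\qquad F'_j=\phi(a-\tau R/\delta)\,\mathbf 1\{\zeta\in(0,\tau]^{d-1}\}.$$

For plates set $\Phi_j=F_j$, a combination of $d+1$ plates of thickness $\delta$. For cubes set $\Phi_j=F_j-F_j'$. Indeed, the sets $Q_l=\{l<a\le l+\tau R/\delta,\ \zeta\in(0,\tau]^{d-1}\}$ are cubes of side $\tau R$, and

$$F-F'=\sum_{l=0}^d(-1)^l\binom dl\big(\mathbf 1_{Q_l}-\mathbf 1_{Q_{l+1}}\big).$$

Each face contains $O(R^{d-1})$ sites, so (P1) holds in both cases.

Let $g\ge0$ be smooth, nonzero, and supported in $(0,1)^{d-1}\times(1,2)$. Put

$$\psi^i_j=W_i(u_1)\,g(\zeta,\tau)\,\phi(a),$$

with $W_i$ scaled so that $\int\psi^i_jF_j\,d\nu=1$. Again the support lies inside $\Omega$, and $\int(\psi_j^i)^2d\nu\le C$. Also $\psi^i_jF_j'=0$, because $\tau R/\delta>d+1$.

*The filter against other sites.* Let $x\ne0$ and $x'=(u_2\cdot x,\dots,u_d\cdot x)$. The site $j+x$ has coordinates $(a+u_1\cdot x/\delta,\ \zeta+x'/R)$. Its inner products with $\psi_j^i$ vanish unless $|x|\le CR$, so assume this. Integrating over $\zeta$ produces the factor $G(x'/R,\tau)$, where

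$$G(\zeta',\tau)=\int_{(0,\tau]^{d-1}}g(\zeta-\zeta',\tau)\,d\zeta$$

is a fixed smooth function with compact support.

For the back face, fix $U$ and $a$. By (B.1),

$$\int G(x'/R,\tau)\,\phi\Big(a+\frac{u_1\cdot x}\delta-\frac{\tau R}\delta\Big)d\tau=O\big((\delta/R)^{d+1}\big)=O\big((\delta/|x|)^{d+1}\big).$$

For the front face, fix $\tau$ and $a\in(0,d+1]$, and consider

$$\int W_i(u_1)\,G(x'/R,\tau)\,\phi(a+u_1\cdot x/\delta)\,dU.$$

The weight $W_iG$ has bounded derivatives in $U$, because $|x|/R\le C$. The map $U\mapsto z=u_1\cdot x/|x|$ on the compact group $O(d)$ is a submersion where $|z|<1$. Hence the weighted density of $z$ has bounded derivatives on $[-1/2,1/2]$. By invariance of Haar measure, the bound is uniform in $x/|x|$. The profile vanishes unless $|z|\le(d+1)\delta<1/10$, so (B.1) bounds the integral by $O((\delta/|x|)^{d+1})$. Thus $\big(\int\psi^i_j\Phi_{j'}\,d\nu\big)_{j,j'}$ is decaying for both shapes.

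*The energy bound.* Extend the integral to all $(p,\tau)$ with weight $\chi(\tau)$. Translating $p$ turns the back face into the front face, so it suffices to treat $F$. Its Gram matrix has $(j,j+x)$ entry

$$\int\phi(a)\int\phi(a+u_1\cdot x/\delta)\int\chi(\tau)\prod_{l=2}^d\Big(\tau-\frac{|u_l\cdot x|}R\Big)_+d\tau\,dU\,da.$$

The diagonal is bounded. For $x\neq0$, write $U^\top x/|x|=(z,\lambda\xi)$ with $\lambda=\sqrt{1-z^2}$. Then $\xi$ is uniform on the unit sphere of $\mathbb R^{d-1}$ and independent of $z$, and $z$ has a smooth density on $(-1,1)$. Substituting $\tau=\lambda\tau'$ turns the innermost integral into

$$\lambda^d\int\chi(\lambda\tau')\prod_l\Big(\tau'-\frac{|x||\xi_l|}R\Big)_+d\tau'.$$

For $|z|\le1/2$, only $\tau'\in[0,4]$ contributes, and derivatives in $z$ fall only on $\lambda^d\chi(\lambda\tau')$. They are therefore bounded uniformly in $x,\xi,R$. By (B.1) the Gram matrix is decaying, which proves (P2).

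**Part 4: (P3) and (P4).** In every case, the matrix $\big(\int\psi^i_j\Phi_{j'}\,d\nu\big)_{j,j'}$ is decaying with unit diagonal. Fix $\delta$ so small that its off-diagonal absolute row sums are at most $1/10$. This is (P3).

Suppose both $j$ and $j+x$ give nonzero products in (P4). For each $l$, their $a$-coordinates under $\omega_l$ differ by at most $d+1$. The difference equals $u^{(l)}\cdot x/\delta$ for some $u^{(l)}\in B(\theta_{i_l},\eta)$. For plates and cubes, $u^{(l)}$ is the column $u_1$ of $\omega_l$. For balls, (B.3) shows that it is the midpoint of the two sites' $u$-coordinates. By (B.2), $\eta|x|\le(d+1)\delta<\eta$, so $x=0$. $\square$

### B.2 Progress in One Round

Consider steps 2–4 of Algorithm 1 with any $R\in[1,m]$ and $\rho\ge1$ such that $R^\alpha\le\mu^2\rho$. Suppose the residual readings are $\Phi v(\omega_t)$ plus noise as in (2), for a fixed integer vector $v$ with $\|v\|_\infty\le2$. With $V_j^i$ as in (3), call $j$ *bad* if $V^i_j>\rho$ for at least $d$ sectors $i$.

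**Lemma B.2.** *For suitable constants $C_0,C_1,C_2\ge1$:*

1. *With probability at least $1-n^{-3}$, every site $j$ that is not bad has $|z_j-v_j|<1/2$.*
2. *If $v$ has at most $w$ nonzero entries, then at most $(C_0w/\rho)^d$ sites are bad.*

*Proof.* **Part 1.** By (P3), $|\mathbb Ez^i_j-v_j|\le1/5$. Suppose $V^i_j\le\rho$. Since $\sigma^2\le C\rho$, properties (P1) and (P2) give

$$\operatorname{Var}z^i_j\le\frac{\nu(\Omega)}N\big(V_j^i+C\sigma^2\big)\le\frac C{C_1}\le\frac1{100}$$

for large $C_1$. By Chebyshev's inequality, each batch has $|z^i_j-v_j|<1/2$ with probability at least $8/9$. By Hoeffding's inequality, for large $C_2$ the median over batches fails this bound with probability at most $n^{-4}/(2d)$. Take a union bound over these pairs $(i,j)$. A site that is not bad then has at least $d$ accurate sectors out of $2d-1$, so its median is accurate.

**Part 2.** For distinct $i_1,\dots,i_d$, properties (P4) and (P2) give

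$$\begin{aligned}
\sum_j\prod_{l=1}^dV_j^{i_l}&=\int_{\Omega^d}\prod_l\big(\Phi v(\omega_l)\big)^2\sum_j\prod_l\psi_j^{i_l}(\omega_l)^2\,d\nu^{\otimes d}\\
&\le C\Big(\int(\Phi v)^2d\nu\Big)^d\le C'w^d.
\end{aligned}$$

Each bad site contributes more than $\rho^d$ to at least one of these $\binom{2d-1}d$ sums. $\square$

### B.3 The Proofs of Theorems 2 and 4

*Proof of Theorem 2.* We prove a slightly stronger statement for later use. Let $\mathcal V$ be the set of vectors in $\{-1,0,1\}^{\mathcal X}$ with at most $2k$ nonzero entries. We claim:

$$\text{Given readings of any fixed }\beta\in\mathcal V\text{ in place of }\mathbf 1_S,\text{ MBP ends with }b=\beta\text{ with probability}\ge1-1/n.\tag{B.4}$$

Suppose $v=\beta-b$ has at most $w_r$ nonzero entries at the start of round $r$. This holds for $r=0$. The probes and noise of round $r$ are independent of $v$, so Lemma B.2 applies conditionally. Except with probability $n^{-3}$, step 5 sets $b_j=\beta_j$ at all but

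$$(C_0w_r/\rho)^d=w_r/2^d\le w_{r+1}$$

sites. After the last round, $w_{r+1}<1$. There are at most $n$ rounds, so (B.4) follows.

Round $r$ uses $O(\rho nR^{1-d}\log n)$ measurements, and

$$\rho nR^{1-d}\le m\rho+\begin{cases}n\rho^{1/d}\mu^{-2(1-1/d)},&\alpha=d,\\ n/\mu^2,&\alpha=d-1.\end{cases}$$

The values of $\rho$ start at $O(k^{1-1/d})$ and decrease geometrically over $O(\log2k)$ rounds. Summing gives the bound for plates. It also gives the bound for balls and cubes when $\mu^2\ge k^{1/d}$. When $\mu^2<k^{1/d}$, we have $T_{\rm fat}\ge n$, and we measure each site $O(\log n)$ times instead. A single site is both a ball and a cube. The running time is immediate from Algorithm 1. $\square$

*Proof of the upper bound in Theorem 4.* Use balls or cubes with

$$R=\min\{m,\ \mu^{2/d},\ (n/k)^{1/(d-1)}\}.$$

By (P1), a probe has nonzero weight on at most $Cn/k$ sites. The number $X(\omega)$ of signals among them satisfies $\Pr(X(\omega)\ge q)\le C^q/q!$. For $v=\mathbf 1_S$,

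$$V^i_j\le Cq^2+Ck^2\int(\psi^i_j)^2\,\mathbf 1\{X(\omega)\ge q\}\,d\nu.$$

Take $q=\lceil C'\log n\rceil$ with $C'$ large. Then the second term, summed over all $i$ and $j$, has expectation at most $1/(2n)$. By Markov's inequality, with probability at least $1-1/(2n)$, every $V_j^i$ is at most $\rho:=Cq^2+1$, so no site is bad.

By Lemma B.2, one round with these $R$ and $\rho$, started from $b=0$, then recovers $S$ except with probability $n^{-3}$. It uses $O(nR^{1-d}\log^3n)=O(T_{\rm unif}\log^3n)$ measurements. $\square$

### B.4 The Proof of Theorem 3

Point sensing is already deterministic, so consider the design of Algorithm 1. It has $M\le n^{C}$ independent probes. Let $X_t(v)$ be the noiseless value of probe $t$ on $v$, and let $\sigma_t^2$ be its variance bound in (2). For $v\in\mathcal V$, define

$$D(v)=\sum_{t=1}^M\mathbb E\min\{1,X_t(v)^2/\sigma_t^2\},\qquad B(v)=\prod_{t=1}^M\mathbb E\,e^{-X_t(v)^2/8\sigma_t^2}.$$

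Since $\frac19\min\{1,x\}\le1-e^{-x/8}\le\min\{1,x\}$ for $x\ge0$,

$$1-D(v)\le B(v)\le e^{-D(v)/9}.\tag{B.5}$$

Let $P_v$ be the joint law of the probes and their readings on $v$ when the noise variances are exactly $\sigma_t^2$. Statement (B.4) applies to this law.

**Part 1: every nonzero $v\in\mathcal V$ has $D(v)\ge1/2$.** By (B.4) applied to $v$ and to $0$, the total variation distance between $P_v$ and $P_0$ is at least $1-2/n\ge7/8$. Their Bhattacharyya coefficient is $B(v)$, so this distance is at most $\sqrt{1-B(v)^2}$. Hence $B(v)<1/2$, and (B.5) gives the claim.

**Part 2: for $\Lambda\ge1$, at most $n^{C\Lambda}$ vectors in $\mathcal V$ have $D(v)\le\Lambda$.** Each $X_t(v)$ is an integer in $[-K,K]$, for an integer $K\le Ck$. Define the reference distribution

$$Q_t=\frac M{M+1}\,\mathcal N(0,\sigma_t^2)+\frac1{(M+1)(2K+1)}\sum_{x=-K}^K\mathcal N(x,\sigma_t^2).$$

Bound $Q_t$ from below by its first component, or by the component centered at $x$. For every integer $|x|\le K$, this gives

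$$\begin{aligned}
\mathrm{KL}\big(\mathcal N(x,\sigma_t^2)\,\|\,Q_t\big)&\le\min\Big\{\frac1M+\frac{x^2}{2\sigma_t^2},\ \log\big((M+1)(2K+1)\big)\Big\}\\
&\le\frac1M+C\log n\cdot\min\{1,x^2/\sigma_t^2\}.
\end{aligned}$$

Draw $v$ uniformly from $\mathcal F=\{v\in\mathcal V:D(v)\le\Lambda\}$. The mutual information between $v$ and the data is at most the average divergence of $P_v$ from any fixed law. Take the law with the same probes and independent readings drawn from the $Q_t$. This bounds the information by $1+C\Lambda\log n$. On the other hand, MBP identifies $v$ with probability at least $1-1/n$. Fano's inequality gives

$$(1-1/n)\log|\mathcal F|\le\log2+1+C\Lambda\log n,$$

which proves the claim.

**Part 3: fixing the design.** Take $H=\lceil C'\log n\rceil$ independent copies of the design, and let

$$\Gamma=\sum_{0\ne v\in\mathcal V}\exp\Big(-\sum_t\frac{X_t(v)^2}{8\sigma_t^2}\Big),$$

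where $t$ now runs over all $HM$ probes. Group the vectors according to $2^{l-1}\le D(v)<2^l$. By (B.5) and Parts 1 and 2,

$$\mathbb E\Gamma=\sum_{v\ne0}B(v)^H\le\sum_{l\ge0}n^{C2^l}e^{-H2^{l-1}/9}\le\frac1n$$

for large $C'$. Fix a realization with $\Gamma\le1/n$.

Let $\hat S$ minimize $\sum_t(Y_t-X_t(\mathbf 1_{S'}))^2/\sigma_t^2$ over $k$-sets $S'$. For any $S'\ne S$, the vector $v=\mathbf 1_{S'}-\mathbf 1_S$ is a nonzero element of $\mathcal V$. The noise variances are at most $\sigma_t^2$. So by the Gaussian tail bound, $S'$ fits at least as well as $S$ with probability at most $\exp(-\sum_tX_t(v)^2/8\sigma_t^2)$. Distinct $S'$ give distinct $v$. Therefore $\Pr(\hat S\ne S)\le\Gamma\le1/n$ for every $S$. $\square$
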